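# How Many Tests Does Signal Region Detection Need? A Sharp Bound for Gaussian Summary Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary and re-search (BiRS) algorithm of Zhang, Wang and Yao replaces a genome-wide scan by adaptively chosen maximum-type tests, and measures its cost by their number. We determine how small this number can be if the power of the quadratic scan is to be kept. The setting is $p$ Gaussian summary statistics whose correlations have fixed range and are bounded away from $\pm1$, with tests that return the value and position of a maximum. Regions have strength at least $A$, where $A$ is above the scan's threshold of order $\log p$. Their unknown length lies between $L_{\min}$ and $L_{\max}=o(p)$, where $L_{\max}\gg L_*=\max(L_{\min},A\log^2A)$. The critical number of tests is
$$q^*=\frac{p\,\log\log(L_{\max}/L_*)}{2A\log^2A}.$$
With $\gamma q^*$ tests, the best worst-case power at level $\alpha$ tends to $\alpha+(1-\alpha)\min(\gamma,1)$. The lower bound covers all adaptive choices of test sets, and a re-search algorithm attains it. We also find the critical order for arbitrary permutation-invariant tests on intervals. It is $p/\log^2p$ when $A\asymp\log p$ and regions of length about $A$ are allowed.

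## 1 Introduction

Many genetic associations are spread over neighboring variants whose effects are individually weak and differ in sign. Scan methods find such signal regions by evaluating a statistic on every candidate window. Mean-based scans are optimal for constant signals (Arias-Castro, Donoho and Huo 2005; Jeng, Cai and Li 2010). For signals of arbitrary shape, Cai and Yuan (2014) showed that a quadratic scan attains the optimal detection rate. Li, Liu and Lin (2020) developed the quadratic scan Q-SCAN for association studies with linkage disequilibrium (LD).

Considerable effort has gone into evaluating fewer statistics. Chan and Walther (2013) obtained optimal detection of a constant signal from $O(p\log^2p)$ windows. Kovács et al. (2020) located a single change point with $O(\log p)$ adaptive evaluations, and several change points with a sublinear number when the segments are known to be long. The closest work is the BiRS algorithm of Zhang, Wang and Yao (2023). It applies the maximum-type DCF test of Xue and Yao (2020) to successively halved segments, removes what it has found, and searches again. Their Proposition 1 leads to a count of about $2p$ tests, against $rp$ for a scan with $r$ window lengths. These counts are upper bounds. Lower bounds are known in adaptive sensing (Castro 2014; Castro and Tánczos 2015), where every measurement carries fresh noise and the budget is total precision. To our knowledge, none is known for the number of maximum-type tests applied to one fixed data set.

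In this article we find that number, including its constant, for the regions that the quadratic scan is guaranteed to detect in the Gaussian model of Section 2.1. There are three conclusions. First, when the range of lengths is wide, no choice of splitting rule, critical values or re-search scheme is consistent with $(1-\varepsilon)q^*$ tests. Below $q^*$, the best power is linear in the budget. Second, $(1+\varepsilon)q^*$ tests suffice, even under unknown short-range LD. Third, replacing DCF by other permutation-invariant tests on intervals gives the critical order $p/\{A\max(L_{\min},A)\}$, provided this diverges and $L_{\max}\ge A$.

Several ingredients are borrowed. Mixing over well-separated scales is the classical source of iterated logarithms in adaptive testing (Spokoiny 1996), and our likelihood ratios are those of counting processes (Brémaud 1981). The algorithm combines thresholded sums of squares (Fan 1996; Zhong, Chen and Xu 2013), successive screening as in distilled sensing (Haupt, Castro and Nowak 2011), and the re-search step of BiRS. The main new step converts arbitrary maximum-type tests into a budget of "exposure" on the variants. A Hardy–Littlewood covering argument then controls this budget at all scales simultaneously.

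Section 2 gives the model, the algorithm and the theorems, and compares the resulting counts with those of BiRS. Section 3 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Proposed Method and Its Optimality

### 2.1 Review of the model and maximum-type tests

Let $Z\sim N(\theta,\Sigma)$ be standardized marginal statistics indexed by $[p]=\{1,\dots,p\}$. A variant $i$ is a signal point if $\theta_i\ne0$. Fix an integer $d\ge0$ and constants $0\le\rho<1$ and $\kappa\ge1$. The unknown $\Sigma$ belongs to the class $\mathcal S$ of correlation matrices satisfying
$$\Sigma_{ij}=0\ \text{ for }|i-j|>d,\qquad |\Sigma_{ij}|\le\rho\ \text{ for }i\ne j,\qquad\|\Sigma\|_{\rm op}\le\kappa .$$
Call an interval $I$ *strong* if
$$L_{\min}\le|I|\le L_{\max}\qquad\text{and}\qquad\|\theta_I\|^2\ge2\sqrt{A|I|}+2A.\tag{1}$$
We test $\theta=0$ against the set $\Theta$ of vectors having a strong interval. The strength $A$ and the integers $L_{\min},L_{\max}$ are given and may depend on $p$. Limits are as $p\to\infty$.

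**Assumption 1.** $L_{\max}=o(p)$, and $A\ge(1+c_0)\kappa\log(pL_{\max})$ for a constant $c_0>0$.

**Assumption 2.** $L_{\max}/L_*\to\infty$, where $L_*=\max(L_{\min},A\log^2A)$.

Assumption 1 ensures that the full quadratic scan succeeds. When $\kappa=1$, $L_{\min}\gg\log p$ and $\log L_{\max}=o(\log p)$, condition (1) with $A=a\log p$, $a>1$, is asymptotically the condition in Theorem 3 of Li, Liu and Lin (2020). Assumption 2 says that the length is uncertain over a diverging range. Put
$$\nu=\log\log(L_{\max}/L_*),\qquad q^*=\frac{p\nu}{2A\log^2A}.$$
Under both assumptions, $\nu\to\infty$, $\nu\le\log A$ and $q^*\to\infty$.

A *maximum-type test* on a nonempty set $S\subset[p]$ returns $\max_{i\in S}|Z_i|$ and the variant attaining it. A procedure chooses its sets sequentially, using earlier answers and external randomness, and then accepts or rejects. The sets need not be intervals, and all other computation is free. For fixed $\alpha\in(0,1)$, define
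$$\beta_{\max}(q)=\sup\ \inf_{\theta\in\Theta,\ \Sigma\in\mathcal S}\mathbb P_{\theta,\Sigma}(\text{reject}).$$
The supremum is over procedures that use at most $q$ tests and have level $\alpha$ for every $\Sigma\in\mathcal S$.

Our lower bound applies to BiRS with the DCF test. For two normal samples with identity covariance, the DCF statistic on $S$ is a known multiple of $\max_{i\in S}|Z_i|$, where $Z$ is the standardized difference of sample means. Setting columns to zero amounts to deleting them from $S$. The bootstrap critical values depend only on the centered samples and the multipliers. These are independent of $Z$ and have a law free of $\theta$, so they count as external randomness.

### 2.2 Re-search with screening

The algorithm lists the largest statistics by re-search, keeps the windows in which they accumulate, and lowers the critical value only inside those windows.

Fix $\varepsilon\in(0,1)$, and set $\eta=\varepsilon/20$ and $K=\lceil4\log_2\log A\rceil$. Throughout, $\xi$ is standard normal. For $k=0,\dots,K$, define $u_k$, $z_k$ and $D_k$ by
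$$u_k=2^k(1+\varepsilon)\frac{q^*}p,\qquad\mathbb P(|\xi|>z_k)=u_k,\qquad D_k=4Au_k\log^2A=2^{k+1}(1+\varepsilon)\nu .$$
With $X_z(y)=(y/z)^2\mathbf 1\{|y|>z\}$, let
$$S_k(W)=\sum_{i\in W}\{X_{z_k}(Z_i)-\mathbb EX_{z_k}(\xi)\},\qquad Q(G)=\sum_{i\in G}(Z_i^2-1).$$

Let $v=\lceil1/u_0\rceil$ and $w_r=\lceil(1+\eta)^r\max(L_{\min},v)\rceil$, for $r=0,1,\dots$ up to the first $r$ with $w_r\ge L_{\max}$. The *windows of order $r$* are
$$\big(j\lceil\eta w_r\rceil,\ (j+1)\lceil\eta w_r\rceil+w_r\big]\cap[p],\qquad j=0,1,\dots$$
Every interval of length at most $w_r$ lies in one of them. Finally, put $A'=A/(1+c_0/2)$.

**Algorithm 1 (re-search with screening).**

1. Set $R_0=[p]$. Initially no variant is listed.
2. For $k=0,\dots,K$:
   - Test the set of unlisted variants in $R_k$ and list the variant returned. Repeat until the value returned is at most $z_k$ or the set is empty.
   - Retain a window $W\subset R_k$ of order $r$ if $S_k(W)>(1-2\eta)\sqrt{D_ku_kw_r}$. The listed values determine $S_k(W)$.
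   - Let $R_{k+1}$ be the union of the retained windows.
3. List all remaining variants of $R_{K+1}$.
4. Report every interval $G\subset R_{K+1}$ with $L_{\min}\le|G|\le L_{\max}$ and
$$Q(G)>2\sqrt{A'|G|}+2A'.\tag{2}$$

### 2.3 Theoretical guarantees

**Theorem 1.** *Under Assumptions 1 and 2, if $q/q^*\to\gamma\in[0,\infty]$, then*
$$\beta_{\max}(q)\to\alpha+(1-\alpha)\min(\gamma,1).$$
*No larger limiting power is possible even if $\Sigma$ is known to be the identity and $\theta$ is a positive constant on one interval and zero elsewhere.*

The constant has a simple interpretation. Listing a fraction $u$ of the variants, with $\log(1/u)\sim\log A$, gives a long flat region at the boundary of (1) a squared signal-to-noise ratio of about $4Au\log^2A$, whatever its length. Each location lies in roughly $e^\nu$ windows of very different lengths, which carry nearly independent noise. The region stands out only when the ratio exceeds $2\nu$, that is, when $u>q^*/p$. Theorem 1 shows that adaptive allocation cannot lower this threshold.

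The next result shows that the optimal count also suffices to locate regions.

**Theorem 2.** *Under Assumptions 1 and 2, each of the following holds for Algorithm 1 with probability tending to one, uniformly in $\theta$ and $\Sigma\in\mathcal S$.*

1. *Every reported interval contains a signal point.*
2. *Any given strong interval is reported.*
3. *If the signal points are covered by $\ell\ge0$ intervals of length at most $L_{\max}$, at most $(1+2\varepsilon)q^*+C\ell L_{\max}$ tests are used, where $C$ is a constant.*

BiRS can be coupled with tests other than DCF, so we also ask what a change of test can achieve. A *symmetric test* on an interval $G$ returns the unordered collection $\{Z_i:i\in G\}$. This determines every permutation-invariant statistic, including the value of the maximum, unweighted burden and quadratic statistics, and higher criticism. Define $\beta_{\rm sym}(q)$ as before, using these tests.

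**Theorem 3.** *Let $L_\circ=\max(L_{\min},\lceil A\rceil)$ and $q^\circ=p/(AL_\circ)$. Suppose that Assumption 1 holds, $L_\circ\le L_{\max}$ and $q^\circ\to\infty$. Then $\beta_{\rm sym}(q)\to\alpha$ if $q/q^\circ\to0$, and $\beta_{\rm sym}(q)\to1$ if $q/q^\circ\to\infty$. The latter limit is attained by binary splitting with the statistic $Q$.*

### 2.4 Computational comparison with BiRS and scan methods

Consider independent variants near the scan's threshold. Take $\kappa=1$, $A=a\log p$ with $a>1$, $L_{\min}$ at most a power of $\log p$, and $\log L_{\max}\sim\log p/\log\log p$. Then $\nu\sim\log A\sim\log\log p$, and the counts are as follows.

| Procedure | Number of tests |
|---|---|
| Scan with $r$ lengths | about $rp$ |
| BiRS with truncation $s$ and $m$ re-searches | at most $(m+1)(p/2^{s-1}+\log_2p-s)$ |
| Critical number of maximum-type tests | $\sim p/(2a\log p\,\log\log p)$ |
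| Critical order for symmetric tests | $p/\{\log p\cdot\max(L_{\min},\log p)\}$ |

Thus, with maximum-type tests, the benchmark $2p$ can be divided by about $4a\log p\log\log p$, and by no more, without losing the scan's guarantee.

Zhang, Wang and Yao recommend $2^s\approx4\alpha L_{\min}$. For bounded $m$, their count is then $O(p/L_{\min})$. When $L_{\min}\gg\log p\log\log p$, Theorem 1 shows that every maximum-type procedure with this budget has worst-case power at most $\alpha+o(1)$. By Theorem 3, quadratic tests attain power one with the same budget. This does not contradict the guarantees for BiRS, which require enough signal in each piece of a region. It shows that, at this cost, they cannot be extended to all regions covered by Q-SCAN.

The factor $\nu$ is the cost of not knowing the length. Suppose that $L_{\min}=L_{\max}$, Assumption 1 holds and $L_*=o(p)$. Enlarge $L_{\max}$ so that $L_{\max}/L_*$ diverges slowly. Theorem 1, with $c_0/2$ in place of $c_0$, then shows that any $q\gg p/(A\log^2A)$ suffices.

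## 3 Discussion

For Gaussian summary statistics with short-range LD and a wide range of region lengths, we have found the limiting trade-off between power and the number of maximum-type tests. With a budget below $q^*$, it is optimal to analyze a random part of the genome properly and ignore the rest.

We close with three limitations. First, we count tests, as Zhang, Wang and Yao do. This is not running time, since forming the marginal statistics already takes at least order $p$ operations. Second, the results are asymptotic in iterated logarithms, and we make no claim about finite-sample performance. Third, the lower bounds are worst-case over $\mathcal S$ and are proved at $\Sigma=I$. They constrain any guarantee that covers independent variants, but leave open whether a particular known LD structure permits fewer tests. Extending the upper bounds to long-range LD is also open.

## Supplementary Material

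The positive constants $c,C$ may change from line to line. They depend only on $\varepsilon,c_0,d,\rho,\kappa$. We take $p$ sufficiently large.

### S1 The lower bound in Theorem 1

We show that $\limsup\beta_{\max}(q)\le\alpha+(1-\alpha)\gamma$ for $0<\gamma<1$. The case $\gamma=0$ then follows by monotonicity in $q$, and the bound is trivial for $\gamma\ge1$. Take $\Sigma=I$. Fix $\varepsilon\in(0,1)$ and a level-$\alpha$ procedure using at most $q$ tests. All estimates below are uniform over such procedures.

**Step 1: Simulating tests by probes.** Put $Y_i=-\log F(|Z_i|)$, where $F(y)=\mathbb P(|\xi|\le y)$. Under the null, the $Y_i$ are independent standard exponentials. A test on $S$ returns $\min_{i\in S}Y_i$ and its index.

Give each variant an *exposure* $\tau_i$, initially zero. A variant is either hidden, with $Y_i>\tau_i$, or revealed, with $Y_i=\tau_i$. Let $\delta=p^{-3}$. A *probe* of a hidden variant replaces $\tau_i$ by $\min(Y_i,\tau_i+\delta)$, and reveals the variant if the minimum is $Y_i$.

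To answer a test on $S$, repeatedly take the variant of $S$ with least exposure, breaking ties by index. If it is revealed, return it. Otherwise probe it. This gives the correct answer after finitely many probes.

Suppose a test first reveals a value in $(j\delta,(j+1)\delta]$. Any further probe during that test starts from exposure $j\delta$. Hence a test can reveal two new variants only if two of the $Y_i$ lie in the same such cell. That event has null probability at most $p^2\delta=1/p$. Outside it, at most $q$ variants are ever revealed.

Let $\mathcal F_n$ be generated by the external randomness and the first $n$ probes. For positive functions $f=(f_i)$ that are integrable on bounded intervals, define
$$M_n[f]=\prod_{i\ \rm revealed}f_i(Y_i)\ \exp\Big\{-\sum_i\int_0^{\tau_i}(f_i-1)\Big\}.$$
If $Y_i$ has hazard rate $f_i$, a probe from exposure $t$ reveals $s\in(t,t+\delta]$ with density $f_i(s)\exp(-\int_t^sf_i)$. It reveals nothing with probability $\exp(-\int_t^{t+\delta}f_i)$. The ratio of this law to its null counterpart is $M_{n+1}[f]/M_n[f]$.

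Thus $M_n[f]$ is a nonnegative null martingale, and $\mathbb E_0M_\sigma[f]\le1$ for every finite stopping time $\sigma$. If the $f_i$ are the hazard rates under an alternative, and $\sigma$ is finite under both laws, then $M_\sigma[f]$ is the likelihood ratio on $\mathcal F_\sigma$.

Take $f_i\equiv1/(1+\varepsilon)$ and apply Markov's inequality when the procedure ends. Since $q\to\infty$,
$$\mathbb P_0\Big\{\sum_i\tau_i>(1+\varepsilon)q\Big\}\le\frac1p+e^{-q\{\varepsilon-\log(1+\varepsilon)\}}\to0.\tag{S1}$$

**Step 2: Alternatives at many scales.** Let $b=\lceil\nu^4\rceil$ and $L_j=\lceil L_*\rceil b^j$ for $j=1,\dots,J$, where $J$ is maximal subject to $L_J\le L_{\max}$. Then $J\sim e^\nu/\log b$, so $\log J\sim\nu$. Define $\mu_j>0$ by
$$\mu_j^2=2\sqrt{A/L_j}+2A/L_j.$$
Uniformly in $j$ and in $k>j$,
$$L_j\mu_j^4\sim4A,\qquad\mu_1^2\log A\to0,\qquad\mu_k^2/\mu_j^2\le b^{-1/2}\le\nu^{-2}.\tag{S2}$$

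Let $p'=L_J\lfloor p/L_J\rfloor\sim p$. For each $j$, partition $[p']$ into consecutive blocks of length $L_j$, and let $I_j(x)$ be the block containing $x$. These partitions are nested. Let $\mathbb P_{x,j}$ be the law with $\theta=\mu_j\mathbf 1_{I_j(x)}$, which belongs to $\Theta$.

Put $T=(1-\varepsilon)q^*/p$, and note that $\delta=o(T)$. Call $x$ *heavy* once the average exposure on some $I_j(x)$ exceeds $T-\delta$. The maximal blocks with this property are disjoint and cover the heavy points. So there are at most $\sum_i\tau_i/(T-\delta)$ heavy points. By (S1), the fraction $H$ of points of $[p']$ that are heavy at the end satisfies
$$H\le\frac{1+\varepsilon}{1-\varepsilon}\,\gamma+o(1)\quad\text{with null probability tending to one.}\tag{S3}$$

Fix $x$. Let $\sigma$ be the first time at which $x$ is heavy or the procedure ends. A probe adds at most $\delta$ to the exposure. Hence at time $\sigma$ the average exposure on every $I_j(x)$ is at most $T$.

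**Step 3: The information collected by time $\sigma$.** Write $\zeta(s)=F^{-1}(e^{-s})$. When $Z_i$ has mean $\mu_j$, the density of $Y_i$ is $e^{-s}e^{-\mu_j^2/2}\cosh\{\mu_j\zeta(s)\}$. Its hazard rate is therefore
$$h_j(s)=\frac{\cosh\{\mu_j\zeta(s)\}}{\int_s^\infty e^{-(t-s)}\cosh\{\mu_j\zeta(t)\}\,dt}.$$
Since $\zeta$ decreases, $1\le h_j(s)\le\cosh\{\mu_j\zeta(s)\}$.

Let $\omega(s)=\log(1+1/s)$. From $s/(1+s)\le1-e^{-s}\le e^{-\zeta(s)^2/2}$ we get $\zeta^2\le2\omega$. As $\cosh y-1\le y^2e^y/2$ for $y\ge0$,
$$0\le h_j-1\le\mu_j^2\psi,\qquad\psi=\omega\exp(\mu_1\sqrt{2\omega}).$$
The function $\psi$ decreases, so $\Psi(t)=\int_0^t\psi^2$ is increasing and concave.

We have $\omega(T)\sim\log A$, and $\omega(T)\le\omega(Ty)\le\omega(T)+\log(1/y)$ for $0<y\le1$. Dominated convergence and (S2) give $\Psi(T)\sim T\log^2A$. Consequently
$$V:=\max_jL_j\mu_j^4\,\Psi(T)\sim2(1-\varepsilon)\nu.$$
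At time $\sigma$, Jensen's inequality gives, for $j\le k$,
$$\sum_{i\in I_j(x)}\int_0^{\tau_i}(h_j-1)(h_k-1)\le\mu_j^2\mu_k^2L_j\Psi(T)\le\begin{cases}V,&j=k,\\ V/\nu^2,&j<k.\end{cases}\tag{S4}$$

**Step 4: The mixture over scales is close to the null.** Let $f^{(j)}_i=h_j$ for $i\in I_j(x)$, and $f_i^{(j)}=1$ otherwise. Then $\Lambda_j=M_\sigma[f^{(j)}]$ is the likelihood ratio of $\mathbb P_{x,j}$ on $\mathcal F_\sigma$. For $j<k$ and $r=\varepsilon/2$, direct multiplication gives
$$\Lambda_j\Lambda_k=M_\sigma[f^{(j)}f^{(k)}]\exp\Big\{\sum_{i\in I_j(x)}\int_0^{\tau_i}(h_j-1)(h_k-1)\Big\},$$
$$\Lambda_j^{1+r}=M_\sigma[(f^{(j)})^{1+r}]\exp\Big[\sum_{i\in I_j(x)}\int_0^{\tau_i}\{h_j^{1+r}-1-(1+r)(h_j-1)\}\Big].$$
Since $h_j\ge1$ and $r\le1$, Taylor's theorem bounds the last integrand by $r(1+r)(h_j-1)^2/2$. By (S4),
$$\mathbb E_0\Lambda_j\Lambda_k\le e^{V/\nu^2}=1+o(1),\qquad\mathbb E_0\Lambda_j^{1+r}\le e^{r(1+r)V/2}\le e^{r(1-\varepsilon/2)\nu}.$$

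Let $B=e^{(1-\varepsilon/4)\nu}$ and $\Lambda_j'=\Lambda_j\mathbf 1\{\Lambda_j\le B\}$. Then
$$\mathbb E_0(\Lambda_j-\Lambda_j')\le B^{-r}\mathbb E_0\Lambda_j^{1+r}\le e^{-r\varepsilon\nu/4}\to0.$$
The average $J^{-1}\sum_j\Lambda_j'$ therefore has mean $1-o(1)$. Its second moment is at most $B/J+e^{V/\nu^2}=1+o(1)$. Hence, uniformly in $x$,
$$\mathbb E_0\Big|J^{-1}\sum_j\Lambda_j-1\Big|\to0.\tag{S5}$$

**Step 5: Averaging over locations.** Let $\mathcal R$ be the event of rejection. The event $\mathcal E_x=\mathcal R\cup\{x\text{ is heavy at the end}\}$ belongs to $\mathcal F_\sigma$, because exposures never decrease. By (S5),
$$J^{-1}\sum_j\mathbb P_{x,j}(\mathcal R)\le\mathbb P_0(\mathcal E_x)+o(1).$$
Averaging over $x\in[p']$ bounds the worst-case power by $\mathbb E_0\{\mathbf 1_{\mathcal R}+(1-\mathbf 1_{\mathcal R})H\}+o(1)$.

Take $\varepsilon$ small enough that $\gamma_\varepsilon=\gamma(1+\varepsilon)/(1-\varepsilon)<1$. By (S3) and $\mathbb P_0(\mathcal R)\le\alpha$, the bound is at most $\alpha+(1-\alpha)\gamma_\varepsilon+o(1)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

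### S2 Two lemmas on thresholded squares

Write $X=X_z$, $u=\mathbb P(|\xi|>z)$ and $m(t)=\mathbb EX(t+\xi)$. The function $e^{y^2/2}\mathbb P(|\xi|>y)$ decreases on $y\ge0$. Hence, given $|\xi|>z$, the variable $X(\xi)\ge1$ is stochastically dominated by $1+2Y/z^2$, where $Y$ is standard exponential. As $z\to\infty$, it follows that
$$m(0)\sim u,\qquad\mathbb E\{X(\xi)^2e^{\lambda X(\xi)}\}\sim ue^\lambda\quad\text{uniformly for }0\le\lambda\le1.\tag{S6}$$

**Lemma S1.** *As $z\to\infty$, uniformly in $t$,*
$$m(t)-m(0)\ge\begin{cases}(1-o(1))\,u\,(t^2z^2/2+t^4z^4/24),&|t|\le z,\\ t^2/(4z^2),&|t|>z.\end{cases}$$
*In particular, $m(t)-m(0)\ge(1-o(1))ut^2z^2/2$ for all $t$. Moreover, $\operatorname{Var}X(t+\xi)\le Cm(t)$.*

*Proof.* Put $y=|t|z$. By symmetry,
$$m(t)=e^{-t^2/2}\,\mathbb E\{X(\xi)\cosh(t\xi)\}\ge m(0)e^{-t^2/2}\cosh y.$$
If $|t|\le z^{-1/2}$, then
$$e^{-t^2/2}\cosh y-1\ge e^{-1/(2z)}(y^2/2+y^4/24)-y^2/(2z^2).$$
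If $z^{-1/2}\le|t|\le z$, then $y\ge\sqrt z$, and
$$e^{-t^2/2}\cosh y\ge e^{y/2}/2\ge1+y^2/2+y^4/24.$$
If $|t|>z$, then $|t+\xi|\ge|t|$ with probability at least $1/2$. So $m(t)\ge t^2/(2z^2)$, while $m(0)\to0$. This proves the first claim, and the second follows because $uz^4\to0$.

By the monotone likelihood ratio property, the law of $|t+\xi|$ given $|t+\xi|>z$ increases stochastically with $|t|$. For $|t|\le z$, the conditional second moment of $X(t+\xi)$ is thus at most $2\mathbb E(1+\xi/z)^4\le C$. Therefore
$$\mathbb EX(t+\xi)^2\le C\,\mathbb P(|t+\xi|>z)\le Cm(t).$$
For $|t|>z$, the variable $X(t+\xi)$ differs from $(t+\xi)^2/z^2$ by at most one. Its variance is then at most $2(4t^2+2)/z^4+2\le Cm(t)$. ∎

**Lemma S2.** *For every $\eta>0$ there are $\lambda_0,\bar z>0$, depending only on $\eta,d,\rho$, with the following property. If $\theta_W=0$, $\Sigma\in\mathcal S$, $z\ge\bar z$ and $0\le\lambda\le\lambda_0$, then $S(W)=\sum_{i\in W}\{X(Z_i)-m(0)\}$ satisfies*
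$$\mathbb Ee^{\lambda S(W)}\le\exp\{(1+\eta)|W|u\lambda^2/2\}.$$

*Proof.* Fix an integer $b$. Let $B\subset W$ have $1\le|B|\le b$, and put $X_B=\sum_{i\in B}X(Z_i)$. Since $e^y\le1+y+y^2e^y/2$ for $y\ge0$,
$$\log\mathbb Ee^{\lambda S(B)}\le\tfrac12\lambda^2\,\mathbb E(X_B^2e^{\lambda X_B}).$$

Let $\lambda\le1$. By (S6), the event that exactly one $|Z_i|$ in $B$ exceeds $z$ contributes at most $(1+o(1))|B|ue^\lambda$ to the last expectation. For $i\ne j$, considering $Z_i\pm Z_j$ gives
$$\mathbb P(|Z_i|>z,\ |Z_j|>z)\le2e^{-z^2/(1+\rho)}\le u^{1+c}.$$
Every fixed moment of $X_B^2e^{X_B}$ stays bounded as $z\to\infty$, because $X_B\le z^{-2}\sum_{i\in B}Z_i^2$. By Hölder's inequality, the event of two or more exceedances contributes $o(u)$. Thus
$$\log\mathbb Ee^{\lambda S(B)}\le(1+o(1))|B|u\lambda^2e^\lambda/2.\tag{S7}$$

For $a=1,\dots,b+d$, let $W_a=\{i\in W:(i+a)\bmod(b+d)<b\}$. Each $W_a$ consists of independent blocks of size at most $b$. Each $i\in W$ belongs to exactly $b$ of these sets. With $\lambda'=(1+d/b)\lambda\le1$, convexity and (S7) give
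$$\mathbb Ee^{\lambda S(W)}\le\frac1{b+d}\sum_a\mathbb Ee^{\lambda'S(W_a)}\le\exp\{(1+o(1))|W|u\lambda'^2e^{\lambda'}/2\}.$$
Choose $b$ large, then $\lambda_0$ small, then $\bar z$ large. ∎

### S3 Proof of Theorem 2 and completion of Theorem 1

Uniformly in $k\le K$, we have $z_k^2\sim2\log A$ and $2\nu\le D_k\le8\log^5A$. For a window of order $r$ at stage $k$, write $N=u_kw_r$, and note that $N\ge(1+\eta)^r$. We allow any starting set $R_0$ chosen independently of $Z$.

**False reports.** We use Lemma 1 of Laurent and Massart (2000). For $a_i\ge0$, $x>0$ and independent standard normal $\xi_i$, it states that
$$\mathbb P\Big\{\sum_ia_i(\xi_i^2-1)\ge2\|a\|_2\sqrt x+2\|a\|_\infty x\Big\}\le e^{-x}.$$
Apply it to the eigenvalues of $\Sigma_G$ with $x=A'/\kappa$. An interval $G$ with $\theta_G=0$ then satisfies (2) with probability at most $e^{-A'/\kappa}\le(pL_{\max})^{-1-c}$. There are at most $pL_{\max}$ candidates, which proves part 1.

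**Retention of a strong interval.** Let $I$ be strong. Let $r$ be least with $w_r\ge|I|$, and let $W\supset I$ be a window of order $r$. We claim that, for every $k$,
$$\Delta_k:=\mathbb ES_k(W)\ge(1-\eta)\sqrt{D_kN}.\tag{S8}$$
By Lemma S1, the variants in $W\setminus I$ make nonnegative contributions to $\Delta_k$.

If $|I|\ge v$, then $w_r\le(1+\eta)|I|$, and
$$\Delta_k\ge(1-o(1))u_kz_k^2\sqrt{A|I|}=(1-o(1))\sqrt{D_ku_k|I|}.$$
This gives (S8).

If $|I|<v$, then $w_r=v$ and $N\le2^{k+1}\le D_k/\nu$. It suffices to show that $\Delta_k\ge D_k/25$. If the variants of $I$ with $|\theta_i|>z_k$ carry at least half of $\|\theta_I\|^2$, Lemma S1 gives $\Delta_k\ge A/(4z_k^2)\ge D_k$. Otherwise the remaining variants of $I$ have $\sum\theta_i^2\ge\sqrt{A|I|}$, and hence $\sum\theta_i^4\ge A$ by the Cauchy–Schwarz inequality. In that case
$$\Delta_k\ge(1-o(1))u_kz_k^4A/24\ge D_k/25.$$
This proves (S8).

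By $d$-dependence, Lemma S1 and (S6), $\operatorname{Var}S_k(W)\le C(\Delta_k+N)$. The retention threshold is at most $(1-\eta)\Delta_k$. By Chebyshev's inequality, $S_k(W)$ fails to exceed it with probability at most
$$C(\Delta_k+N)/\Delta_k^2\le CD_k^{-1/2}.$$
These bounds sum to $O(\nu^{-1/2})$. So if $W\subset R_0$, then $W\subset R_{K+1}$ with probability $1-o(1)$.

For every interval $G$,
$$\mathbb EQ(G)=\|\theta_G\|^2,\qquad\operatorname{Var}Q(G)\le2\kappa|G|+4\kappa\|\theta_G\|^2.\tag{S9}$$
For $G=I$, the right side of (2) is at most $(1-c)\|\theta_I\|^2$. Hence (2) fails with probability $O(1/A)$. This proves part 2.

**The number of tests.** Each test lists a new variant, so it suffices to count listed variants. Divide $[p]$ into cells of length $v$, the last possibly shorter. Call a cell *clean* if no window meeting it contains a signal point. Windows have length $O(L_{\max})$, so the other cells contain at most $C\ell L_{\max}$ variants.

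Let $W$ be a window of order $r$ with $\theta_W=0$. Its length is at most $(1+2\eta)w_r$. Lemma S2 and Chernoff's bound with $\lambda=\min(\lambda_0,\sqrt{D_k/N})$ give
$$\mathbb P\{S_k(W)>(1-2\eta)\sqrt{D_kN}\}\le\exp\Big\{-\frac{1-8\eta}2\min\big(D_k,\lambda_0\sqrt{D_kN}\big)\Big\}.$$

A cell meets at most $C$ windows of each order. There are at most $Ce^\nu$ orders, because $\max(L_{\min},v)\ge L_*/\nu$. At most $C\log D_k$ of them have $N<D_k/\lambda_0^2$. Therefore a clean cell $B$ satisfies
$$\mathbb P(B\cap R_{k+1}\ne\emptyset)\le Ce^{\nu-(1-8\eta)D_k/2}+C(\log D_k)e^{-c\sqrt{D_k}}\le e^{-c\sqrt{D_k}}.\tag{S10}$$
The last step uses $D_k\ge2(1+\varepsilon)\nu$ and $(1-8\eta)(1+\varepsilon)>1$.

Within clean cells, stage 0 lists the variants of $R_0$ with $|Z_i|>z_0$ and at most one more. By Chebyshev's inequality, this is at most $u_0|R_0|+o_{\mathbb P}(q^*)$ variants.

At a stage $k\ge1$, a clean cell $B$ contributes at most
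$$\mathbf 1\{B\cap R_k\neq\emptyset\}\,\big(1+\#\{i\in B:|Z_i|>z_k\}\big).$$
The second factor has second moment at most $C4^k$. By (S10) and the Cauchy–Schwarz inequality, the expected total over these stages and cells is at most
$$C\,\frac pv\sum_{k=1}^K2^ke^{-c\sqrt{D_{k-1}}}=o(q^*).$$
In step 3 of the algorithm, the expected contribution of clean cells is at most $pe^{-c\sqrt{D_K}}\le pe^{-c\log^2A}=o(q^*)$.

Altogether, the number of tests is at most
$$(1+\varepsilon)q^*|R_0|/p+C\ell L_{\max}+o_{\mathbb P}(q^*),\tag{S11}$$
uniformly in $\theta$ and $\Sigma$. This proves part 3. ∎

**Attaining the power in Theorem 1.** For $\gamma=0$, reject with probability $\alpha$. For $\gamma>0$, let $\gamma'=\min\{1,\gamma/(1+2\varepsilon)\}$. Run Algorithm 1 with $R_0$ a uniformly random cyclic arc of $\lfloor\gamma'p\rfloor$ variants. Reject if it reports an interval or would need more than $q$ tests.

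By part 1 and (S11), the null probability of this event is at most some $a_p\to0$, uniformly in $\Sigma$. If the event does not occur, reject with probability $\alpha-a_p$. The resulting test has level $\alpha$.

For $\theta\in\Theta$, the window $W$ chosen above has length $o(p)$, so it lies in $R_0$ with probability at least $\gamma'-o(1)$. The power is therefore at least $\gamma'+(1-\gamma')\alpha-o(1)$. Let $\varepsilon\downarrow0$. Together with Section S1, this proves Theorem 1. ∎

### S4 Proof of Theorem 3

**Lower bound.** Take $\Sigma=I$ and $1\le q=o(q^\circ)$. Choose an integer $w$ with $AL_\circ\ll w\ll p/q$, and form $\lfloor p/w\rfloor$ disjoint cells of $w$ consecutive variants. Under $\mathbb P_j$, give the first $L_\circ$ variants of cell $j$ means $\pm\mu$ with independent fair signs, where
$$\mu^2=2\sqrt{A/L_\circ}+2A/L_\circ\le4\sqrt{A/L_\circ}\le4.$$
All other means are zero. Every such vector belongs to $\Theta$.

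The unordered contents of cell $j$ are unchanged by a uniformly random permutation of that cell. So their chi-squared divergence from the null is at most that of the permuted vector, which equals
$$\mathbb E(\cosh\mu^2)^{|U\cap U'|}-1.$$
Here $U,U'$ are independent uniform $L_\circ$-subsets of $[w]$. We have $\mathbb E\binom{|U\cap U'|}k\le(L_\circ^2/w)^k/k!$. By the binomial theorem, the divergence is at most
$$\exp\{L_\circ^2(\cosh\mu^2-1)/w\}-1\le\exp(CAL_\circ/w)-1\to0.$$

Say that a test *cuts* a cell if its interval contains some but not all of the cell. Let $\mathcal E_j$ be the event that the procedure rejects or cuts cell $j$. This event is determined by the external randomness, the variants outside the cell, and the cell's unordered contents. Hence $\mathbb P_j(\text{reject})\le\mathbb P_0(\mathcal E_j)+o(1)$.

Each test cuts at most two cells. Averaging over $j$ bounds the worst-case power by $\alpha+2q/\lfloor p/w\rfloor+o(1)=\alpha+o(1)$. Power $\alpha$ is attained by rejecting at random.

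**Upper bound.** Let $q/q^\circ\to\infty$. Choose $w$ with $L_\circ\le w=o(AL_\circ)$ and $p/w=o(q)$. Let $n_j=2^jL_\circ$, for $j=0,1,\dots$ up to the first $j$ with $n_j\ge\max(L_{\max},w)$. The blocks of level $j$ are the nonempty sets $(in_j,(i+2)n_j]\cap[p]$, $i\ge0$. Every interval of length at most $n_j$ lies in such a block.

Declare a block of level $j$ *active* if $n_j\ge w$, or if it lies in an active block $B$ of level $j+1$ with $Q(B)>\sqrt{AL_\circ}/2$. Fix $\eta>0$ with $(1+\sqrt{5\eta})\sqrt{A'/A}<1$. Split each active block of level $j$ into at most $2/\eta+1$ consecutive pieces of length at most $\lceil\eta n_j\rceil$. Compute $Q(G)$ for every union $G$ of consecutive pieces, which takes $O(1)$ tests per block. Reject if some $G$ satisfies (2), or if more than $q$ tests would be needed.

Under the null, there are $O(p)$ possible intervals $G$. By the tail bound in Section S3, the probability that any satisfies (2) tends to zero. Also $\mathbb EQ(B)^4\le C|B|^2$, so the expected number of active blocks is at most
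$$\frac{Cp}w+C\sum_{j:\,n_j<w}\frac p{n_j}\cdot\frac{n_j^2}{(AL_\circ)^2}\le\frac{Cp}w=o(q).$$
The size therefore tends to zero.

Now let $I$ be strong, so that $\|\theta_I\|^2\ge\sqrt{AL_\circ}$. Let $j$ be least with $|I|\le n_j$. If $n_j\ge w$, then $I$ lies in an active block of level $j$.

Otherwise choose nested blocks $I\subset B_j\subset B_{j+1}\subset\cdots$, up to the first level $k$ with $n_k\ge w$. There are $O(\log A)$ of them. By (S9) and Chebyshev's inequality, the probability that one has $Q\le\sqrt{AL_\circ}/2$ is at most
$$C\Big(\frac w{AL_\circ}+\frac{\log A}A\Big)\to0.$$
So $B_j$ is active with probability $1-o(1)$.

Since $n_j\le2\max(|I|,A)$, some union of pieces $G\supset I$ has $|G|\le|I|+5\eta(|I|+A)$. For this $G$, the right side of (2) is at most
$$(1+\sqrt{5\eta})\sqrt{A'/A}\,\|\theta_I\|^2\le(1-c)\|\theta_G\|^2.$$
By (S9), $G$ satisfies (2) with probability $1-O(1/A)$. The power tends to one uniformly over $\Theta$ and $\mathcal S$. ∎
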